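# Optimal Sparsity of the Silverman $g$-prior for Three Families of Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A point-mass mixture of Silverman's $g$-prior lets the data decide which training inputs become support vectors. We determine how many it keeps in regression with random inputs and Gaussian noise, when $g$ is a negative power of the sample size $n$ and the prior inclusion odds are $n^{-\kappa}$, $\kappa\ge1$.

For linear kernels in at least four variables, and polynomial kernels of degree at least three in at least six, the number converges to $\lceil r/3\rceil$, where $r$ is the rank of the kernel. This holds for inputs with a positive density and for almost every true function in the model. No expansion on fewer training inputs is $\sqrt n$-consistent, and the model average obeys a weak Bernstein–von Mises theorem exactly when $3$ does not divide $r$.

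We also treat two families of infinite rank: sufficiently smooth periodic tensor-product splines in two variables with uniform inputs, and kernels with power-law spectrum whose features have Gaussian-like moments. Over a range of smoothness classes, the posterior adaptively attains the minimax rate, without logarithmic loss, using $O(D/\ln n)$ support vectors, where $D$ is the effective dimension. This order is optimal in the worst case, while any selection that ignores the responses needs order $D$.

## 1 Introduction

Let $\{\mathbf x_i,y_i\}_{i=1}^n$ be a regression sample, and let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H_K$. A sparse kernel machine has the form

$$f=\sum_{j:\,\gamma_j=1}\beta_jK(\cdot,\mathbf x_j),\tag{1}$$

where $\boldsymbol\gamma\in\{0,1\}^n$ marks the $n_\gamma=\sum_j\gamma_j$ support vectors. Write $\mathbf K_\gamma$ for the selected columns of the kernel matrix $\mathbf K$, and $\mathbf K_{\gamma\gamma}$ for the corresponding principal submatrix.

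Following Silverman's treatment of splines [16], Zhang, Jordan and Yeung [24] gave $\boldsymbol\beta_\gamma$ a Gaussian prior with precision proportional to $g\mathbf K_{\gamma\gamma}$ and named it the *Silverman $g$-prior*. They showed that, if the truth is an expansion (1) on a fixed set of training inputs, the Bayes factor eventually prefers that set to each fixed competitor. Fully Bayesian kernel methods built on this prior were developed in [23].

A regression function is rarely an expansion on a few of the inputs that happen to be sampled. When it is not, there is no true support to recover. The questions that matter are then how many support vectors the posterior keeps, what accuracy this costs, and whether any method could keep fewer.

For the support vector machine with a universal kernel and noisy labels, the number grows linearly in $n$ [17]. Nyström methods [1, 15] and sparse variational posteriors [13] attain optimal rates with roughly as many basis functions as the *effective dimension*. El Alaoui and Mahoney [1] asked whether that many sampled columns are also necessary.

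For three families of kernels we show that Bayesian model choice uses fewer, loses nothing in rate, and is as sparse as possible. The reason is that the choice of one input among $n$ carries $\ln n$ nats, which can be spent on fitting the function.

- For the linear and polynomial kernels of Corollary 1, the saving is a factor of exactly three, up to rounding.
- For the spline and Gaussian-feature kernels of Sec. 2.2, the saving is a factor of order $\ln n$. This cancels the logarithmic price per parameter that the Bayes factor shares with the Bayesian information criterion (BIC).

The idea that indices carry information underlies sparse regression codes, and our Lemma 2 is closest to the sequential encoder of [20] for isotropic Gaussian dictionaries. Best subset approximation in such dictionaries was studied by the replica method in [12]. For tensor-product kernels, the closest work is [8], which approximates by kernel translates on fixed sparse grids. In our problem the dictionary is the training set, and its elements may be strongly anisotropic or lie on a low-dimensional variety.

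## 2 Main Results

The inputs are independent draws from $P$, and $y_i=f_0(\mathbf x_i)+\epsilon_i$ with independent $N(0,\sigma_0^2)$ errors that are independent of the inputs. Model $\mathcal M_\gamma$ is

$$\mathbf y\sim N_n(\mathbf K_\gamma\boldsymbol\beta_\gamma,\ \sigma^2\mathbf I_n),\qquad \boldsymbol\beta_\gamma|\sigma\sim N_{n_\gamma}\big(\mathbf 0,\ \sigma^2(g\mathbf K_{\gamma\gamma})^{+}\big),\tag{2}$$

where $+$ denotes the pseudoinverse. We do not include a separate intercept. For fixed $t>0$ and $\kappa\ge1$ we take

$$p(\sigma^2)\propto1/\sigma^2,\qquad g=n^{-t},\qquad p(\boldsymbol\gamma)\propto n^{-\kappa n_\gamma}\,1\{n_\gamma\le n/\ln^2n\}.\tag{3}$$

This includes the choice $g=1/n$ suggested in [24].

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q(P)$ norm, $\|\cdot\|_K$ for the norm of $\mathcal H_K$, and $\mathbf f=(f(\mathbf x_1),\dots,f(\mathbf x_n))'$. Let $V_\gamma$ be the space of functions (1). The prior in (2) makes $f$ an isotropic Gaussian element of $V_\gamma\subset\mathcal H_K$ with variance $\sigma^2/g$ in each direction. Hence

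$$p(\mathbf y|\mathcal M_\gamma)\propto(\det\mathbf Q_\gamma)^{-1/2}S_\gamma^{-n/2},\qquad S_\gamma=\min_{f\in V_\gamma}\big\{|\mathbf y-\mathbf f|^2+g\|f\|_K^2\big\},\tag{4}$$

where $\mathbf Q_\gamma=\mathbf I_n+g^{-1}\mathbf K_\gamma\mathbf K_{\gamma\gamma}^+\mathbf K_\gamma'$. Posterior probabilities are also conditional on the inputs. Convergence in probability, written "plim", refers to both inputs and errors.

### 2.1 Kernels of Finite Rank

We begin with the singular case, which [24] calls the generalized Silverman $g$-prior. We assume the following.

**(F)** $K(\mathbf x,\mathbf z)=\phi(\mathbf x)'\phi(\mathbf z)$, where the entries of $\phi$ are $r$ linearly independent polynomials on $\mathbb R^p$. The law $P$ has a density that is positive on an open semialgebraic set $\mathcal X$, such as a cube or $\mathbb R^p$, and zero elsewhere. The matrix $\boldsymbol\Sigma=\mathrm E\,\phi(\mathbf x)\phi(\mathbf x)'$ is finite.

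We identify $f=\mathbf w'\phi$ with $\mathbf w\in\mathbb R^r$ and suppose $f_0=\mathbf w_0'\phi$. Define

$$Z_m=\Big\{\sum_{i=1}^mc_i\phi(\mathbf z_i):c_i\in\mathbb R,\ \mathbf z_i\in\mathcal X\Big\},\qquad b(\mathbf w)=\min\{m:\mathbf w\in Z_m\}.$$

Thus $b(\mathbf w_0)$ terms would be needed if the centers could be placed freely. Put

$$m_*=\max\{b(\mathbf w_0),\ \lceil r/3\rceil\}.$$

**Theorem 1** *Assume (2), (3) and (F). For Lebesgue-almost every $\mathbf w_0$ with $m_*<r$, the following hold.*

*(i) $\operatorname{plim}p(n_\gamma=m_*|\mathbf y)=1$, and $\operatorname{plim}p(\sqrt n|\mathbf w-\mathbf w_0|>R_n|\mathbf y)=0$ whenever $R_n\to\infty$.*

*(ii) With probability tending to one, every $V_\gamma$ with $n_\gamma<m_*$ lies at distance more than $n^{-1/2+1/(4r)}$ from $\mathbf w_0$.*

*(iii) With probability tending to one, every minimizer of the BIC, $n\ln\mathrm{RSS}_\gamma+n_\gamma\ln n$, has $n_\gamma=m_*$. Here $\mathrm{RSS}_\gamma$ is the residual sum of squares of $\mathcal M_\gamma$.*

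By (ii), no estimator of the form (1) with fewer than $m_*$ terms is $\sqrt n$-consistent. For standard kernels, $m_*$ depends on the rank alone.

**Corollary 1** *Under (F), $m_*=\lceil r/3\rceil$ for all $\mathbf w_0$ in each of these cases:*

- *$K=\mathbf x'\mathbf z$ with $p\ge4$, where $r=p$;*
- *$K=(1+\mathbf x'\mathbf z)^\ell$ with $\ell\ge3$ and $p\ge6$, where $r=\binom{p+\ell}{\ell}$.*

The constant has a simple source. There are about $n^m$ models of size $m$, and each passes within $n^{-1/2}$ of $\mathbf w_0$ with probability about $n^{-(r-m)/2}$. These balance at $m=r/3$.

In these cases each selected model omits about two thirds of the directions in $\mathbb R^r$. The next theorem says when averaging over models restores the uncertainty in those directions. Let $\hat{\mathbf w}$ be the unrestricted least squares estimate.

**Theorem 2** *Under the conditions of Theorem 1, the bounded Lipschitz distance between the posterior law of $\sqrt n(\mathbf w-\hat{\mathbf w})$ and $N_r(\mathbf 0,\sigma_0^2\boldsymbol\Sigma^{-1})$ tends to zero in probability if and only if $3m_*\ne r$. When it does, $\operatorname{plim}\max_\gamma p(\mathcal M_\gamma|\mathbf y)=0$.*

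For the kernels of Corollary 1, the criterion is that $3$ does not divide $r$. Convergence in total variation never holds, because the posterior concentrates on a finite union of proper subspaces.

### 2.2 Kernels of Infinite Rank

Define the covariance operator $T$ on $\mathcal H_K$ by $\langle f,Tf\rangle_K=\|f\|_2^2$. We assume that it is injective and of trace class, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $L^2(P)$-orthonormal eigenfunctions $e_j$. The effective dimension at level $\lambda$ is $\mathcal N(\lambda)=\sum_j\lambda_j/(\lambda_j+\lambda)$. Each of the two settings below specifies a class $\mathcal F$ of true functions and numbers $D$ and $\lambda$.

**(G) Gaussian-like features.** We have $\lambda_j\asymp j^{-a}$ with $a>1$, and for some $B$,

$$B^{-1}\sqrt q\,\|v\|_2\le\|v\|_q\le B\sqrt q\,\|v\|_2\qquad(v\in\mathcal H_K,\ q\ge2).\tag{5}$$

For $1/2\le s\le1$, set

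$$\mathcal F=\Big\{\sum_j\theta_je_j:\sum_j\theta_j^2\lambda_j^{-2s}\le1\Big\},\qquad D=n^{1/(2as+1)},\qquad\lambda=D^{-a}.$$

These are the usual source classes [6]. Condition (5) holds when the $e_j(\mathbf x)$ are independent standard normal variables, as in functional linear regression with a centered Gaussian covariate. It also holds for finite mixtures of such covariates. It excludes bounded kernels, so the next setting requires a different argument.

**(S) Bivariate splines.** The law $P$ is uniform on the torus $[0,1)^2$, and

$$K(\mathbf x,\mathbf z)=\sum_{\omega\in\mathbb Z^2}\lambda_\omega\cos\big(2\pi\omega'(\mathbf x-\mathbf z)\big),\qquad\lambda_\omega=\big(\max(1,|\omega_1|)\max(1,|\omega_2|)\big)^{-a},$$

with $a>1+t$. The case $a=4$ gives periodic tensor-product cubic splines [22] and permits $g=1/n$.

Let $I_0=\{\omega\in\mathbb Z:|\omega|\le4\}$ and $I_l=\{\omega\in\mathbb Z:2^{l-2}\le|\omega|\le2^{l+2}\}$ for $l\ge1$. For a pair $i=(i_1,i_2)$ of nonnegative integers, put $|i|=i_1+i_2$. An *$i$-block* is a real trigonometric polynomial with frequencies in $I_{i_1}\times I_{i_2}$. For $a/2<\alpha<a$, set

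$$\mathcal F=\Big\{\sum_if_i:f_i\text{ is an }i\text{-block},\ \|f_i\|_\infty\le2^{-\alpha|i|}\Big\},\qquad D=n^{1/(2\alpha+1)}\ln n,\qquad\lambda=2^{-ak},$$

where $k=\lfloor(\log_2n)/(2\alpha+1)\rfloor$. Up to equivalence of norms, $\mathcal F$ is the Hölder–Nikol'skii ball of mixed smoothness $\alpha$ [9].

In both settings, $\mathcal F$ is bounded in $\mathcal H_K$, and

$$\mathcal N(\lambda)\asymp D,\qquad D=o(\sqrt n),\qquad D/n=O(\lambda).\tag{6}$$

The minimax rate for $\|f-f_0\|_2^2$ over $\mathcal F$ is $D/n$; see the end of Sec. 3.4.

**Theorem 3** *Assume (2), (3) and either (G) or (S). There is a constant $C$ such that*

$$\sup_{f_0\in\mathcal F}\mathrm E\ p\Big(\|f-f_0\|_2^2>\frac{CD}{n}\ \text{ or }\ n_\gamma>\frac{CD}{\ln n}\ \Big|\ \mathbf y\Big)\longrightarrow0.$$

The prior does not involve $s$ or $\alpha$, so the procedure is adaptive. Under (S) it keeps $O(n^{1/(2\alpha+1)})$ knots, the order familiar from splines in *one* variable.

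**Theorem 4** *Assume (S), or assume (G) with condition (5) omitted. For every $C$ there is $c>0$ with the following properties.*

*(i) For some sequence $f_0=f_{0,n}\in\mathcal F$, with probability tending to one,*

$$\inf_{f\in V_\gamma}\|f-f_0\|_2^2>CD/n\tag{7}$$

*simultaneously for all $\boldsymbol\gamma$ with $n_\gamma\le cD/\ln n$.*

*(ii) Suppose a possibly randomized rule selects $\boldsymbol\gamma$ with $n_\gamma\le cD$ without using $\mathbf y$. Then for some sequence in $\mathcal F$, the selected $\boldsymbol\gamma$ satisfies (7) with probability tending to one.*

In the settings of Theorem 3, the effective dimension is therefore a barrier for every choice of support vectors based on the inputs alone. The Silverman posterior passes this barrier by the largest possible order. Along the sequence in (i), taken with the constant of Theorem 3, it has $n_\gamma\asymp D/\ln n$.

## 3 Proofs

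We start with five lemmas. Lemma 1 concerns finite rank, Lemmas 2–4 construct sparse approximations, and Lemma 5 compares sample and population norms. Positive constants $C,c$ may change from line to line and never depend on $n$. Under (G) and (S), all constants and probability bounds are uniform over $f_0\in\mathcal F$.

Under (F), $\dim V_\gamma=\min(n_\gamma,r)$ almost surely. Integrals over a subspace are taken against its own Lebesgue measure, which is a unit mass for $\{\mathbf 0\}$. With $V=\operatorname{span}\{\phi(\mathbf x_1),\dots,\phi(\mathbf x_m)\}$, define

$$M_m(A)=\mathrm E\int_V1_A\,d\mathbf w,\qquad U_m(\chi,\eta)=\binom nm^{-1}\sum_{n_\gamma=m}\eta^{-r}\int_{V_\gamma}\chi\Big(\frac{\mathbf w-\mathbf w_0}\eta\Big)d\mathbf w.$$

**Lemma 1** *Under (F), almost every $\mathbf w_0$ has the following properties for all $0\le m\le r$.*

*(i) $M_m\{\mathbf w:|\mathbf w-\mathbf w_0|\le\eta\}\le C\eta^r$ for all $\eta>0$.*

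*(ii) If $m<b(\mathbf w_0)$, then $\mathbf w_0$ has positive distance from $Z_m$.*

*(iii) If $m\ge b(\mathbf w_0)$, there is $\rho>0$ such that $\operatorname{plim}U_m(\chi,\eta_n)=\rho\int\chi$ whenever $\chi\ge0$ is a bounded Borel function of compact support, $\eta_n\to0$ and $n\eta_n^{(r-m)/m}\to\infty$.*

**Proof** A ball of radius $\eta$ has $M_m$-mass at most $C\eta^m$. Part (i) thus follows from the differentiation theorem for locally finite measures.

Polynomial images of semialgebraic sets are semialgebraic, and a semialgebraic subset of $\mathbb R^r$ differs from its closure by a null set [5]. This gives (ii).

For (iii) we may assume $\mathbf w_0\ne\mathbf 0$, so that $m\ge1$. Put $\Psi(\mathbf c,\mathbf z)=\sum_{i\le m}c_i\phi(\mathbf z_i)$. Let $E(\mathbf x)$ be the span of $\phi(\mathbf x)$ and its first partial derivatives. Let $s_j$ be the maximal dimension of $E(\mathbf z_1)+\dots+E(\mathbf z_j)$, with $s_0=0$. The maximum is attained outside a proper algebraic set. Submodularity of dimension, applied at a generic tuple, gives $s_{j+1}+s_{j-1}\le2s_j$.

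If $s_m<r$, then $Z_m$ is null by Sard's theorem. We may therefore assume $s_m=r$, and concavity gives $s_j\ge jr/m$ for $j\le m$.

Suppose all $c_i\ne0$. Freeze $\mathbf z_i$ for $i$ in a set $J$ of size $j$, and differentiate $\Psi$ in all remaining variables, including all of $\mathbf c$. The image of this derivative is

$$\operatorname{span}\{\phi(\mathbf z_i):i\in J\}+\sum_{i\notin J}E(\mathbf z_i).$$

The values of $\phi$ span $\mathbb R^r$, so the generic dimension of this space is $d_j=\min(r,j+s_{m-j})$. Consequently

$$r-d_j\le j(r-m)/m.\tag{8}$$

Let $\Omega\subset\mathbb R^m\times\mathcal X^m$ be the set where all $c_i\ne0$ and these generic dimensions are attained for every $J$. It is open, dense, semialgebraic and permutation invariant, and its complement is null.

The measure $M_m$ is the image under $\Psi$ of $v(\mathbf z)\,d\mathbf c\,dP^m(\mathbf z)$, where $v^2$ is the Gram determinant of the $\phi(\mathbf z_i)$. This source measure has a positive density on $\Omega$, and $\Psi$ is a submersion there. Hence $M_m$ has a density $\rho(\cdot)$ that is positive almost everywhere on $\Psi(\Omega)$. Since $Z_m$ lies in the closure of the semialgebraic set $\Psi(\Omega)$, the density is positive almost everywhere on $Z_m$.

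Exhaust $\Omega$ by increasing, permutation-invariant compact sets. Let $\Omega_l$ be the part of the $l$th set on which the density of $P$ is at most $l$ at every $\mathbf z_i$. Restricting the source measure to $\Omega_l$ gives image densities $\rho_l\uparrow\rho$ almost everywhere. Take $\mathbf w_0$ to be a Lebesgue point of $\rho$ and of every $\rho_l$ at which this convergence holds.

The part of $U_m(\chi,\eta)$ coming from $\Omega_l$ is a $U$-statistic with kernel

$$h(\mathbf z)=\eta^{-r}v(\mathbf z)\int\chi\Big(\frac{\Psi(\mathbf c,\mathbf z)-\mathbf w_0}\eta\Big)1_{\Omega_l}(\mathbf c,\mathbf z)\,d\mathbf c,$$

and $\mathrm Eh\to\rho_l(\mathbf w_0)\int\chi$. Let $h_j$ be the conditional expectation of $h$ given its first $j$ arguments.

Near any point of $\Omega$, we can choose $d_j$ unfrozen variables and $d_j$ coordinates of $\Psi$ with an invertible Jacobian minor. On a small box, this partial map is bi-Lipschitz, uniformly in all other variables. A finite cover of $\Omega_l$ and Fubini's theorem give $\sup h_j\le C_l\eta^{d_j-r}$. By (8) and Hoeffding's variance formula, the variance of the $U$-statistic is at most

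$$C\sum_{j=1}^mn^{-j}\,\mathrm Eh_j^2\le C_l\,\mathrm Eh\sum_{j=1}^m\big(n\eta^{(r-m)/m}\big)^{-j}\longrightarrow0.$$

The rest of $U_m$ is nonnegative, and its mean tends to $(\rho-\rho_l)(\mathbf w_0)\int\chi$. Apply Markov's inequality and let $l\to\infty$. ∎

For infinite rank we use the norm $\|f\|_{(\lambda)}^2=\|f\|_2^2+\lambda\|f\|_K^2$. We shall find $\boldsymbol\gamma^*$ and $f^*\in V_{\gamma^*}$, independent of the errors, such that

$$n_{\gamma^*}\le CD/\ln n,\qquad\|f^*-f_0\|_{(\lambda)}^2\le CD/n.\tag{9}$$

The first construction combines sequential encoding [20] with a moving resolvent potential in the spirit of [3].

**Lemma 2** *Under (G), (9) can be achieved with probability tending to one.*

**Proof** For $\tau\ge0$ define $G_\tau=((T+\lambda)^{-1}+\tau T)^{-1}$ and $\Phi_\tau(u)=\langle u,G_\tau u\rangle_K$. Put

$$\mu_j=\lambda_j(\lambda_j+\lambda),\qquad\nu_j(\tau)=\frac{\mu_j}{1+\tau\mu_j},\qquad N(\tau)=\sum_j\nu_j(\tau).$$

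Then $\Phi_0(u)=\|u\|_{(\lambda)}^2$. For $\tau\ge\lambda^{-2}$, the $j$th eigenvalue of $G_\tau$ is at most $\frac43\lambda^2/(\lambda_j+\lambda)$, so

$$\Phi_\tau(f_0)\le\tfrac43\lambda^2\sup_j\frac{\lambda_j^{2s-1}}{\lambda_j+\lambda}\le\tfrac43\lambda^{2s}=\tfrac43D/n.\tag{10}$$

We lower $\tau$ to zero, adding support vectors so that the potential of the residual never increases.

Fix $u$, $\tau$ and $\eta>0$. Let $v=G_\tau u$, $K_{\mathbf x}=K(\cdot,\mathbf x)$ and

$$H(\mathbf x)=\Phi_\tau(K_{\mathbf x})=\sum_j\nu_j(\tau)e_j(\mathbf x)^2.$$

The operators commute, so $G_\tau-G_{\tau+\eta}=\eta G_\tau TG_{\tau+\eta}\preceq\eta G_\tau TG_\tau$. When $H(\mathbf x)>0$, it follows that

$$\min_\beta\Phi_\tau(u-\beta K_{\mathbf x})\le\Phi_{\tau+\eta}(u)+\eta\|v\|_2^2-\frac{v(\mathbf x)^2}{H(\mathbf x)}.\tag{11}$$

We may suppose $u\neq0$. For $q\ge2$, the Paley–Zygmund inequality for $|v|^q$ and (5) give

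$$P\Big(v(\mathbf x)^2\ge\frac{q\|v\|_2^2}{4B^2}\Big)\ge\tfrac12(2B^4)^{-q}.$$

By [10], if $\mathrm Ee^{\mathbf a'\mathbf Z}\le e^{b|\mathbf a|^2/2}$ for all $\mathbf a$, then $\sum_j\nu_jZ_j^2$ exceeds $b(2\sum_j\nu_j+3x\max_j\nu_j)$ with probability at most $e^{-x}$. By (5), this applies to finite sections of $(e_j(\mathbf x))_j$ multiplied by one independent random sign, and hence in the limit to $H$. Thus $H(\mathbf x)\le C(N(\tau)+q\nu_1(\tau))$ outside an event of probability $\frac14(2B^4)^{-q}$.

Choose $q=\ln n/(4\ln(2B^4))$ and, for a small constant $c_0\le1$, set

$$\eta(\tau)=\frac{c_0q}{N(\tau)+q\nu_1(\tau)}.$$

With this step size, a fresh input makes the right side of (11) at most $\Phi_{\tau+\eta}(u)$ with probability at least $n^{-1/4}/4$.

Define $\tau_0=0$ and $\tau_{l+1}=\tau_l+\eta(\tau_l)$, stopping at the first $m$ with $\tau_m\ge\lambda^{-2}$. To bound $m$, consider

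$$F(\tau)=\sum_j\ln(1+\tau\mu_j)+q\ln(1+\tau\mu_1).$$

Since $\eta(\tau)\nu_j(\tau)\le1$ and $\ln(1+x)\ge x/2$ on $[0,1]$, each step increases $F$ by at least $c_0q/2$. Also,

$$F(\lambda^{-2})\le2\sum_j\ln(1+\lambda_j/\lambda)+2q\ln(1+\lambda_1/\lambda)\le CD.$$

Hence $m\le CD/\ln n$.

Start from $u=f_0$ at $\tau_m$ and scan the inputs in order. Move from $\tau_{l+1}$ to $\tau_l$ at the first unused input that permits this without increasing the potential, and subtract the optimal multiple of its kernel function from $u$. The expected number of inputs required is at most $4mn^{1/4}=o(n)$. With probability tending to one the scan reaches $\tau_0$, and (10) gives (9). ∎

For splines we need some standard facts about blocks [9]. Each frequency belongs to a bounded number of the sets $I_{i_1}\times I_{i_2}$, and $\lambda_\omega\asymp2^{-a|i|}$ on such a set. A smooth dyadic partition of unity provides $i$-blocks $\Delta_i,\widetilde\Delta_i$ with

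$$\sum_i\widehat{\Delta_i}=1,\qquad\widetilde\Delta_i*\Delta_i=\Delta_i,\qquad\|\Delta_i\|_1+\|\widetilde\Delta_i\|_1\le C,\qquad\|\Delta_i\|_\infty\le C2^{|i|}.$$

For a finite signed measure $\mu$, write $K\mu=\int K(\cdot,\mathbf z)\,d\mu(\mathbf z)$, identifying functions with densities. Define

$$[\mu]_j^2=2^{2aj}\|K\mu\|_{(2^{-aj})}^2=\sum_\omega2^{aj}\lambda_\omega(1+2^{aj}\lambda_\omega)|\hat\mu(\omega)|^2.$$

For a sum of $i$-blocks $u_i$, we then have

$$\Big[\sum_iu_i\Big]_j^2\le C\sum_i\big(2^{a(j-|i|)}+2^{2a(j-|i|)}\big)\|u_i\|_2^2.\tag{12}$$

Put $\delta=\min(1/4,a-\alpha)$ and $\vartheta=2^{-a-1}$. Let $\mathcal U_j$ consist of the sums $\sum_{|i|\le j}u_i$ of $i$-blocks with $\|u_i\|_\infty\le2^{-\delta(j-|i|)}$, and let $\mathcal U_{-1}=\{0\}$.

The set $\mathcal U_j$ has dimension of order $j2^j$, yet the next lemma uses only $2^j$ points. Its proof applies Maurey's sampling method [14] to the Riesz products used by Temlyakov [18].

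**Lemma 3** *Assume (S) and let $u\in\mathcal U_j$, $j\ge0$. There are a probability density $\pi\le C2^{j/16}$ and a signed measure $\mu$, supported on $2^j$ independent draws from $\pi$, such that*

$$u=\mu+\vartheta u'+e,\qquad u'\in\mathcal U_{j-1},\qquad\mathrm E[e]_j^2\le C(j+1).$$

**Proof** *Riesz products.* For each $0\le d\le j$, divide the indices with $|i|=j-d$ and $i_1,i_2\ge1$ into $d+16$ classes according to $i_1\bmod(d+16)$. For such a class $\mathcal C$, put $w_{\mathcal C}=2^{-\delta d}$, $v_i=u_i/w_{\mathcal C}$ and

$$\Psi_{\mathcal C}=\prod_{i\in\mathcal C}(1+v_i)=1+\sum_{i\in\mathcal C}v_i+R_{\mathcal C}.$$

Then $|v_i|\le1$, $0\le\Psi_{\mathcal C}\le2^{j/16+1}$ and $\sum_{\mathcal C}w_{\mathcal C}\le C$.

Grouping products by their two extreme indices gives

$$R_{\mathcal C}=\sum_{i,i'\in\mathcal C:\ i_1>i_1'}v_iv_{i'}\prod_{i''\in\mathcal C:\ i_1'<i_1''<i_1}(1+v_{i''}).$$

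Consider a term with $i_1-i_1'=q(d+16)$. It is bounded by $2^{q-1}$. Its first frequency coordinate is dominated by that of $v_i$, and its second by that of $v_{i'}$. More precisely,

$$2^{i_1-3}\le|\omega_1|\le2^{i_1+3},\qquad2^{i_2'-3}\le|\omega_2|\le2^{i_2'+3}.$$

Since $i_1+i_2'=j-d+q(d+16)\ge j+16q$, all its frequencies satisfy

$$|\omega_1\omega_2|\ge2^{j+16q-6}\ge2^{j+10q}.\tag{13}$$

For fixed $q$ there are at most $j$ such terms, and their spectra are disjoint. Therefore

$$[R_{\mathcal C}]_j\le\sum_{q\ge1}(2j\,2^{-10q})^{1/2}2^{q-1}\le C\sqrt j.$$

Neither $R_{\mathcal C}$ nor any $v_i$ has a constant term, so $\int\Psi_{\mathcal C}=1$.

Define

$$F=u+\sum_{\mathcal C}w_{\mathcal C}R_{\mathcal C},\qquad\pi=\frac{1+\sum_{\mathcal C}w_{\mathcal C}\Psi_{\mathcal C}}{1+\sum_{\mathcal C}w_{\mathcal C}}.$$

We have $[u-F]_j\le C\sqrt j$. Moreover, $F$ equals $\sum_{\mathcal C}w_{\mathcal C}(\Psi_{\mathcal C}-1)$ plus the blocks $u_i$ with $i_1i_2=0$. The sum of those blocks is uniformly bounded, so $|F|\le C\pi$.

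*Sampling.* Draw $\mathbf z_1,\dots,\mathbf z_{2^j}$ from $\pi$, and let $\mu$ put mass $2^{-j}(F/\pi)(\mathbf z_l)$ at $\mathbf z_l$. The measure $\nu=F-\mu$ has mean zero, and $\mathrm E|\hat\nu(\omega)|^2\le C2^{-j}$. Hence $\mathrm E\|\Delta_i*\nu\|_2^2\le C2^{|i|-j}$. By (12) and $a>1$,

$$\mathrm E\Big[\sum_{|i|\ge j}\Delta_i*\nu\Big]_j^2\le C\sum_{d\ge0}(j+d+1)2^{(1-a)d}\le C(j+1).\tag{14}$$

*Low frequencies.* Let $|i|<j$. The function $\Delta_i(\mathbf x-\cdot)^2$ has frequencies with $|\omega_1|\le2^{i_1+3}$ and $|\omega_2|\le2^{i_2+3}$. By (13) it is orthogonal to every $R_{\mathcal C}$.

It is also orthogonal to $v_{i'}$ unless $i_1'\le i_1+5$ and $i_2'\le i_2+5$. In a class with $|i'|=j-d'$, these conditions confine $i_1'$ to an interval of length at most $d'+10$, which contains at most one member of the class. It follows that

$$\int\Delta_i(\mathbf x-\mathbf z)^2\pi(\mathbf z)\,d\mathbf z\le2\|\Delta_i\|_2^2\le C2^{|i|}.$$

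Thus $\Delta_i*\nu(\mathbf x)$ is an average of $2^j$ independent centered variables whose absolute values and variances are at most $C2^{|i|}$. With $d=j-|i|$, Bernstein's inequality gives

$$\Pr\big(|\Delta_i*\nu(\mathbf x)|>y\big)\le2\exp\big(-c2^dy^2/(1+y)\big).\tag{15}$$

Let $b_i$ be $\Delta_i*\nu$ clipped at $\pm\vartheta2^{-\delta d}/\|\widetilde\Delta_i\|_1$, and put $u_i'=\vartheta^{-1}\widetilde\Delta_i*b_i$. Then $u'=\sum_{|i|<j}u_i'$ belongs to $\mathcal U_{j-1}$.

The remainder $r_i=\Delta_i*\nu-\vartheta u_i'=\widetilde\Delta_i*(\Delta_i*\nu-b_i)$ is an $i$-block. Since $\delta\le1/4$, integrating (15) above the clipping level gives $\mathrm E\|r_i\|_2^2\le C\exp(-c2^{d/2})$. By (12),

$$\mathrm E\Big[\sum_{|i|<j}r_i\Big]_j^2\le Cj\sum_{d\ge1}2^{2ad}\exp(-c2^{d/2})\le Cj.$$

Together with (14), this proves the lemma with $e=(u-F)+\sum_{|i|\ge j}\Delta_i*\nu+\sum_{|i|<j}r_i$. ∎

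**Lemma 4** *Under (S), (9) can be achieved with probability tending to one.*

**Proof** Write $f_0=\sum_if_i$ as in the definition of $\mathcal F$. Since $2\alpha>a$,

$$\Big\|\sum_{|i|>k}f_i\Big\|_{(\lambda)}^2\le C\sum_{l>k}l\,2^{-2\alpha l}2^{a(l-k)}\le Ck2^{-2\alpha k}\le CD/n.$$

By Bernstein's inequality for trigonometric polynomials, $f_i=Kh_i$ for an $i$-block $h_i$ with $\|h_i\|_\infty\le C2^{a|i|}\|f_i\|_\infty$. Since $\delta\le a-\alpha$, there are a constant $A$ and $u^{(k)}\in\mathcal U_k$ with

$$\sum_{|i|\le k}f_i=A2^{(a-\alpha)k}Ku^{(k)}.$$

Apply Lemma 3 for $j=k,k-1,\dots,0$, each time to the $u'$ produced by the previous step. This yields

$$u^{(k)}=\sum_{j=0}^k\vartheta^{k-j}\big(\mu^{(j)}+e^{(j)}\big).$$

Set $f^*=A2^{(a-\alpha)k}\sum_j\vartheta^{k-j}K\mu^{(j)}$. It has at most $2^{k+1}\le2D/\ln n$ centers. For $j\le k$ we have $\|Ke^{(j)}\|_{(\lambda)}\le2^{-aj}[e^{(j)}]_j$, so

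$$\mathrm E\Big\|f^*-\sum_{|i|\le k}f_i\Big\|_{(\lambda)}\le C2^{(a-\alpha)k}\sum_{j=0}^k2^{-(a+1)(k-j)}2^{-aj}\sqrt{j+1}\le C\sqrt k\,2^{-\alpha k}.$$

The centers can be drawn from the uniform inputs by rejection sampling. The expected number of inputs required is at most $C2^{17k/16}=o(n/\ln n)$. By Markov's inequality, a batch of $\lfloor n/\ln n\rfloor$ inputs yields (9) with probability at least $1/2$. Repeat on $\lfloor\ln n\rfloor$ disjoint batches. ∎

**Lemma 5** *Assume (G) or (S), and fix $C_0$. With probability tending to one:*

*(i) $|\mathbf f|^2\le2n\|f\|_{(\lambda)}^2$ for all $f\in\mathcal H_K$;*

*(ii) $n\|f-f_0\|_2^2\le4\big(|\mathbf f-\mathbf f_0|^2+g\|f-f_0\|_K^2\big)$ whenever $f\in V_\gamma$ and $n_\gamma\le C_0D/\ln n$.*

**Proof** Let $T_n=n^{-1}\sum_iK_{\mathbf x_i}\otimes K_{\mathbf x_i}$ and $E_\lambda=(T+\lambda)^{-1/2}(T_n-T)(T+\lambda)^{-1/2}$. In both settings $\sup_j\|e_j\|_4<\infty$. The expected squared Hilbert–Schmidt norm of $E_\lambda$ is therefore at most $C\mathcal N(\lambda)^2/n$, which tends to zero by (6). This proves (i).

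For (ii) under (G), we use [21, Theorem 5.39]. An $N\times l$ matrix with independent isotropic sub-Gaussian rows has least singular value at least $\sqrt N-C\sqrt l-x$, with probability at least $1-2e^{-cx^2}$. Fix $\boldsymbol\gamma$ and condition on its support vectors. Apply this result to an $L^2(P)$-orthonormal basis of $V_\gamma+\mathbb Rf_0$, evaluated at the other inputs, with $x=\sqrt n/4$. Then (ii) fails for this $\boldsymbol\gamma$ with probability at most $2e^{-cn}$. There are only $e^{O(D)}$ choices of $\boldsymbol\gamma$.

Under (S), put $\lambda'=g/n$ and $u_i=(T+\lambda')^{-1/2}K_{\mathbf x_i}$. By stationarity,

$$\|u_i\|_K^2=\mathcal N(\lambda')=:N\le Cn^{(1+t)/a}\ln n.$$

Also, $\frac12\le\|\mathrm E\,u_i\otimes u_i\|\le1$. For such vectors, the intrinsic-dimension Bernstein inequality [19, Theorem 7.3.1], applied to finite sections, gives $\Pr(\|E_{\lambda'}\|>1/2)\le CNe^{-cn/N}$. This tends to zero because $a>1+t$. When $\|E_{\lambda'}\|\le1/2$ we have $T\preceq2(T_n+\lambda')$, which implies (ii). ∎

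### 3.1 Proof of Theorem 1 and Corollary 1

Fix $\mathbf w_0$ as in Lemma 1. An $m$-dimensional subspace within $\eta$ of $\mathbf w_0$ meets the ball of radius $2\eta$ about $\mathbf w_0$ in volume at least $c\eta^m$. Lemma 1(i) therefore gives

$$\mathrm E\,\#\{\boldsymbol\gamma:n_\gamma=m,\ \operatorname{dist}(\mathbf w_0,V_\gamma)\le\eta\}\le Cn^m\eta^{r-m}.\tag{16}$$

If $m<m_*$, then either Lemma 1(ii) applies or $3m\le r-1$. In the latter case the right side of (16) is $O(n^{-1/4})$ for $\eta=n^{-1/2+1/(4r)}$. This proves (ii).

For (i), let $\mathrm{RSS}$ be the unrestricted residual sum of squares. Put $\boldsymbol\Sigma_n=n^{-1}\sum_i\phi(\mathbf x_i)\phi(\mathbf x_i)'$, $\mathbf h=\sqrt n(\mathbf w-\mathbf w_0)$ and $\hat{\mathbf h}=\sqrt n(\hat{\mathbf w}-\mathbf w_0)$. Define a random measure $\mu_m$ by $\int\chi\,d\mu_m=U_m(\chi,n^{-1/2})$. For $m\ge r$ it is Lebesgue measure.

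Integrating out $\sigma^2$, we find that the joint posterior of $(n_\gamma,\mathbf h)$ at $n_\gamma=m$ is proportional to

$$\binom nm n^{-\kappa m}g^{d/2}A_dL_d(\mathbf h)\,\mu_m(d\mathbf h),\qquad d=\min(m,r),\tag{17}$$

where

$$A_d=\frac{\Gamma((n+d)/2)}{\Gamma(n/2)(\pi\,\mathrm{RSS})^{d/2}},\qquad L_d(\mathbf h)=\Big(1+\frac{(\mathbf h-\hat{\mathbf h})'\boldsymbol\Sigma_n(\mathbf h-\hat{\mathbf h})+g|\mathbf w|^2}{\mathrm{RSS}}\Big)^{-(n+d)/2}.$$

In probability, $\boldsymbol\Sigma_n\to\boldsymbol\Sigma$, $\mathrm{RSS}/n\to\sigma_0^2$ and $A_d\to(2\pi\sigma_0^2)^{-d/2}$. Also $\hat{\mathbf h}=O_P(1)$. For every fixed $q$ we have

$$\sup_{\mathbf h}(1+|\mathbf h|)^qL_d(\mathbf h)=O_P(1),\qquad\int(1+|\mathbf h|)^{-r-1}d\mu_m=O_P(1).\tag{18}$$

The first bound holds because $(1+x/n)^n$ increases with $n$ for $x\ge0$. The second follows from Lemma 1(i), which gives $\mathrm E\mu_m\{|\mathbf h|\le R\}\le CR^r$.

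Put $\Lambda_n=n^{-(\kappa-1)m_*}g^{m_*/2}$. We distinguish three cases.

(a) $m<m_*$: By (ii), with probability tending to one, $\mu_m$ is carried by $\{|\mathbf h|>n^{1/(4r)}\}$. By (18), the mass of (17) is $O_P(n^{-q})$ for every $q$.

(b) $m>m_*$: Here $d\ge m_*+1$ and $\binom nm\le n^m/m!$. By (18), the total mass of all these sizes is $O_P(\sqrt g\,\Lambda_n)$.

(c) $m=m_*$: Here $(r-m)/m\le2$. Lemma 1(iii) thus applies with $\eta_n=R_n/\sqrt n$ whenever $R_n\to\infty$ and $R_n=o(\sqrt n)$. It shows that $\mu_m\{|\mathbf h|\le R_n\}\to\infty$ in probability. Since $R_n$ may diverge arbitrarily slowly,

$$\lim_{R\to\infty}\liminf_{n\to\infty}\Pr\big(\mu_{m_*}\{|\mathbf h|\le R\}\ge1\big)=1.\tag{19}$$

On each fixed ball, $\sup1/L_{m_*}=O_P(1)$. The mass of (17), divided by $\Lambda_n$, is therefore bounded away from zero in probability.

These cases prove that the posterior concentrates on $n_\gamma=m_*$. By (18), $\int_{|\mathbf h|>R_n}L_{m_*}d\mu_{m_*}=o_P(1)$, which completes (i).

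For (iii), note that

$$\mathrm{RSS}_\gamma=\mathrm{RSS}+n\min_{\mathbf w\in V_\gamma}(\mathbf w-\hat{\mathbf w})'\boldsymbol\Sigma_n(\mathbf w-\hat{\mathbf w}).$$

Thus $n\ln(\mathrm{RSS}_\gamma/\mathrm{RSS})$ is always nonnegative. By (19), its minimum over $n_\gamma=m_*$ is $O_P(1)$. By (ii), it is at least $cn^{1/(2r)}$ for all smaller models, with probability tending to one. Adding $n_\gamma\ln n$ proves (iii).

For the corollary we use an argument of Blekherman and Teitler [4]. If $Z_j$ has an interior point, then the cone $Z_{2j}=Z_j-Z_j$ contains a neighborhood of zero. Hence $b\le2j$ everywhere. For the linear kernel we may take $j=1$, and $2\le\lceil p/3\rceil$ when $p\ge4$.

For the polynomial kernel, the Alexander–Hirschowitz theorem [2] states that, when $\ell\ge3$ and $p\ge5$, values and gradients at $j$ generic points impose $\min(r,j(p+1))$ independent conditions on polynomials of degree at most $\ell$. This number is $s_j$. So $Z_j$ has an interior point for $j=\lceil r/(p+1)\rceil$. If $p\ge6$, then $r\ge84$ and $2j\le2(r+6)/7\le r/3$. ∎

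### 3.2 Proof of Theorem 2

By Theorem 1 we may restrict the posterior to size $m=m_*$. Recall that $3m\ge r$.

(a) $3m>r$: Lemma 1(iii) applies with $\eta_n=n^{-1/2}$. Hence $\int\chi\,d\mu_m\to\rho\int\chi$ in probability for every continuous $\chi$ of compact support. A finite net extends this uniformly to any bounded equicontinuous family with a common compact support.

Consider the functions

$$\mathbf h\mapsto\psi(\mathbf h-\mathbf u)\exp\big(-(\mathbf h-\mathbf u)'\boldsymbol\Sigma(\mathbf h-\mathbf u)/(2\sigma_0^2)\big),$$

where $\mathbf u$ lies in a fixed ball and $\psi$ has bounded Lipschitz norm at most one. After multiplication by a continuous cutoff they form such a family. We may therefore substitute the random value $\mathbf u=\hat{\mathbf h}$.

The resulting exponential differs from $L_m$ by $o_P(1)$ uniformly on compact sets, and (18) removes the cutoff. Dividing by the integral with $\psi=1$ gives the stated convergence.

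By (18), each single model contributes at most $O_P(n^{-m}n^{(r-m)/2})=o_P(1)$ to $\int L_m\,d\mu_m$, uniformly in $\boldsymbol\gamma$. This proves the last assertion.

(b) $3m=r$: By (16), for each fixed $R$ the expected number of affine spaces $\sqrt n(V_\gamma-\mathbf w_0)$ with $n_\gamma=m$ that meet $\{|\mathbf h|\le R\}$ is bounded. So there are constants $R$ and $N$ such that, with probability at least $1/2$, we have $|\hat{\mathbf h}|\le R-1$ and at most $N$ of these spaces meet that ball.

The $\eta$-neighborhoods of $N$ proper affine subspaces cover volume at most $CN\eta$ of any unit ball. For a small fixed $\eta$, the unit ball about $\hat{\mathbf h}$ therefore contains a ball of radius $\eta$ that meets none of them. A Lipschitz bump on this small ball has integral zero under the restricted posterior. Under $N_r(\hat{\mathbf h},\sigma_0^2\boldsymbol\Sigma^{-1})$ its integral is bounded below by a positive constant. The distance thus stays away from zero with probability at least $1/2-o(1)$. ∎

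### 3.3 Proof of Theorem 3

As is usual for sparse priors [7], we compare all models with one good model. By (3) and (4), the posterior probability of $\boldsymbol\gamma$ in the support of the prior is proportional to

$$W_\gamma=n^{-\kappa n_\gamma}(\det\mathbf Q_\gamma)^{-1/2}\big(S_\gamma/|\boldsymbol\epsilon|^2\big)^{-n/2}.$$

All bounds below hold with probability tending to one, and we use $|\boldsymbol\epsilon|^2/n\to\sigma_0^2$ throughout.

*A good model.* Take $f^*$ from Lemma 2 or Lemma 4. Lemma 5(i) gives $|\mathbf f^*-\mathbf f_0|^2\le CD$, and (6) gives $\|f^*\|_K\le C$. Since $f^*$ is independent of the errors, $|\boldsymbol\epsilon'(\mathbf f^*-\mathbf f_0)|\le D$. Thus $S_{\gamma^*}\le|\boldsymbol\epsilon|^2+CD$.

Moreover, $\operatorname{tr}\mathbf K\le n^2$, so $\det\mathbf Q_{\gamma^*}\le(1+n^{2+t})^{n_{\gamma^*}}$. Since $n_{\gamma^*}\ln n\le CD$, there is a constant $C_1$ with

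$$W_{\gamma^*}\ge e^{-C_1D}.\tag{20}$$

*Fitting the noise.* Let $\sigma_0^2\xi_\gamma$ be the squared length of the projection of $\boldsymbol\epsilon$ onto the span of $\mathbf f_0$ and the columns of $\mathbf K_\gamma$. Given the inputs, $\xi_\gamma$ is chi-square with at most $n_\gamma+1$ degrees of freedom.

Let $\hat f_\gamma$ be the minimizer in (4), and put $E_\gamma=|\hat{\mathbf f}_\gamma-\mathbf f_0|^2+g\|\hat f_\gamma\|_K^2$. Expanding the square gives

$$S_\gamma\ge|\boldsymbol\epsilon|^2-\sigma_0^2\xi_\gamma,\qquad S_\gamma\ge|\boldsymbol\epsilon|^2-2\sigma_0^2\xi_\gamma+E_\gamma/2.\tag{21}$$

Choose $\theta\in(0,1)$ with $D/\ln n\ge n^{2\theta}$ for large $n$. Then choose $\eta\in(0,1/2)$ with $(1-\theta)(1+\eta)/(1-\eta)\le1-\theta/2$. By Markov's inequality, simultaneously for all $m$,

$$\sum_{n_\gamma=m}e^{(1-\eta)\xi_\gamma/2}\le n^2\binom nm\eta^{-(m+1)/2}.\tag{22}$$

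In particular $\xi_\gamma\le C(n_\gamma+1)\ln n$, which is $o(n)$ uniformly on the support of the prior. The first bound in (21) now gives $W_\gamma\le n^{-n_\gamma}e^{(1+\eta)\xi_\gamma/2}$.

*Large models.* For $m\ge n^{2\theta}$, the inequality $\binom nm\le(en/m)^m$ bounds the right side of (22) by $n^{(1-\theta)m}$. Using $\sum x_i^q\le(\sum x_i)^q$ with $q=(1+\eta)/(1-\eta)$, we obtain

$$\sum_{n_\gamma=m}W_\gamma\le n^{-\theta m/2}.$$

With $C_0=\max(1,4C_1/\theta)$, the models with $n_\gamma>C_0D/\ln n$ have total weight at most $2e^{-2C_1D}$. By (20) they are negligible.

*Inaccurate models.* The remaining models have $\xi_\gamma\le CD$. If $E_\gamma>C_2D$ for a large enough constant $C_2$, the second bound in (21) gives $W_\gamma\le n^{-n_\gamma}e^{-2C_1D}$. Since $\sum_\gamma n^{-n_\gamma}\le e$, these models are negligible too.

*Spread within a model.* Given $\mathbf y$, $\boldsymbol\gamma$ and $\sigma$, the quantity

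$$|\mathbf f-\hat{\mathbf f}_\gamma|^2+g\|f-\hat f_\gamma\|_K^2$$

is $\sigma^2$ times a chi-square variable with $\dim V_\gamma$ degrees of freedom. Also, $\mathrm E(\sigma^2|\boldsymbol\gamma,\mathbf y)=S_\gamma/(n-2)\le|\mathbf y|^2/(n-2)$. For $n_\gamma\le C_0D/\ln n$, the displayed quantity therefore exceeds $D$ with posterior probability $O_P(1/\ln n)$.

Since $\mathcal F$ is bounded in $\mathcal H_K$, the posterior concentrates on the set where

$$n_\gamma\le C_0D/\ln n,\qquad|\mathbf f-\mathbf f_0|^2+g\|f-f_0\|_K^2\le CD.$$

Lemma 5(ii) finishes the proof. ∎

### 3.4 Proof of Theorem 4

Here $C$ is the constant in the statement. We first find $L^2(P)$-orthonormal functions $u_1,\dots,u_J$ and $\varrho>0$ such that $J\asymp D$, $J\varrho^2\ge2CD/n$, and

$$f_{\boldsymbol\zeta}=\varrho\sum_{j=1}^J\zeta_ju_j\in\mathcal F\qquad\text{for all }\boldsymbol\zeta\in\{-1,1\}^J.$$

Under (G), take $u_j=e_j$, $J=\lfloor c_1D\rfloor$ and $\varrho^2=\lambda_J^{2s}/J$, with $c_1$ small.

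Under (S), use the periodized Meyer wavelets [11]. They are real and orthonormal. The $2^l$ wavelets of level $l\ge1$ have frequencies in $I_l$, and the sum of their absolute values is $O(2^{l/2})$. Take their tensor products with levels $i_1,i_2\ge1$ and $|i|=k-k_0$, so that $J=(k-k_0-1)2^{k-k_0}$. With $\varrho=c_22^{-(\alpha+1/2)(k-k_0)}$ and a small absolute constant $c_2$, every $f_{\boldsymbol\zeta}$ lies in $\mathcal F$. A large fixed $k_0$ gives the required value of $J\varrho^2$.

Now draw $\boldsymbol\zeta$ uniformly, independently of the inputs. For a fixed subspace $V$ of dimension at most $m$, the squared norm of the projection of $f_{\boldsymbol\zeta}$ on $V$ is $\varrho^2\boldsymbol\zeta'\boldsymbol\Pi\boldsymbol\zeta$, where $\mathbf 0\preceq\boldsymbol\Pi\preceq\mathbf I_J$ has rank at most $m$. For an independent $\mathbf z\sim N_J(\mathbf 0,\mathbf I_J)$,

$$\mathrm Ee^{\boldsymbol\zeta'\boldsymbol\Pi\boldsymbol\zeta/4}=\mathrm Ee^{\mathbf z'\boldsymbol\Pi^{1/2}\boldsymbol\zeta/\sqrt2}\le\mathrm Ee^{\mathbf z'\boldsymbol\Pi\mathbf z/4}\le2^{m/2}.$$

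Hence

$$\Pr\Big(\inf_{f\in V}\|f-f_{\boldsymbol\zeta}\|_2^2\le J\varrho^2/2\Big)\le2^{m/2}e^{-J/8}.\tag{23}$$

For (i), condition on the inputs and sum (23) over the at most $(n+1)^m$ models of size at most $m=\lfloor J/(10\ln n)\rfloor$. The sum tends to zero.

For (ii), the selected space is independent of $\boldsymbol\zeta$, and (23) tends to zero already for $m=\lfloor J/4\rfloor$.

In each case, averaging over $\boldsymbol\zeta$ yields a deterministic sequence $f_{0,n}$. ∎

These cubes have $\varrho^2\asymp1/n$ and $J\asymp D$. Assouad's lemma applied to them gives the usual minimax lower bound of order $D/n$ for arbitrary estimators.

## 4 Conclusions

For three families of kernels, Bayesian model choice with the Silverman $g$-prior keeps the fewest support vectors compatible with the optimal rate. For the linear and polynomial kernels of Corollary 1 and almost every true function, the limit is one third of the rank, rounded up. Model averaging then recovers the full normal limit unless the rank is a multiple of three. In settings (G) and (S), the worst-case number is of the order of the effective dimension divided by $\ln n$, so the BIC-type penalty costs nothing in rate.

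Our infinite-rank results identify orders but not constants. They do not cover the Gaussian radial basis kernel, isotropic Matérn kernels, or splines in three or more variables. All results concern the exact posterior, and we make no claim about the time needed to sample from it.
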